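# On the Limits of Likelihood Reduction for Multivariate Multiresolution Tree-Structured Spatial Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The likelihood of a multiresolution tree-structured model on $n$ cells can be evaluated in $O(n)$ operations, and in special cases it depends on only $O(\log n)$ statistics (Yue and Zhu (2006)). We determine how far these results can be improved when the children of a node are correlated. Suppose that Gaussian data are complete on the finest resolution, the numbers of responses, covariates and roots are fixed, and the measurement error variance is known. Let each parent have $d$ children with known correlation matrix $H$, and let $r$ be the dimension of the span of $\mathbf 1,H\mathbf 1,H^2\mathbf 1,\dots$. The least dimension of a continuous sufficient statistic has order $\log n$ if $r=1$. Otherwise it has order $n^\alpha$, where $\alpha=\log q/\log(qd/r)$, with $q=2r-1$ for one response and $q=r^2$ for two or more. For almost every data set, the least number of arithmetic operations per exact likelihood evaluation, after unlimited preprocessing, has the same order. When $r\ge2$, even recovering the log-likelihood to within $\pm1$ over a bounded parameter region requires a number of bits that grows as a power of $n$.

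*Key words and phrases:* change-of-resolution Kalman filter, lower bound, mass balance, sufficient statistic, sums of squares.

## 1. Introduction

Suppose that a spatial domain is partitioned recursively on $J$ resolutions, and that $m$ responses are measured with error on each of the $n$ finest cells. In a multiresolution tree-structured model, the latent value of a cell is that of its parent plus a random departure. Chou, Willsky and Nikoukhah (1994) developed Kalman filters for such models, and Luettgen and Willsky (1995) computed their likelihood in linear time. Huang, Cressie and Gabrosek (2002) made the departures of siblings dependent in order to balance mass. Later multiresolution methods also have linear or nearly linear cost (see, e.g., Katzfuss (2017) and Parshakova, Hastie and Boyd (2024)).

Yue and Zhu (2006) allowed several responses and an arbitrary correlation matrix among siblings. In this generality they evaluate the likelihood by a filter that visits every node at each trial parameter value. They also found a far greater reduction under their condition (35), which covers independent children and compound symmetric mass-balanced children. With complete data and a constant mean, the likelihood then depends only on the sample mean and $J$ independent Wishart matrices. This raises two questions. How small can a sufficient statistic be for other sibling correlations? Once the data have been preprocessed, how cheap can one evaluation of the likelihood be?

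The classical theory of orthogonal strata and quadratic subspaces describes covariance models that admit an analysis of variance or a complete sufficient statistic (Nelder (1965), Seely (1971) and Jensen (1988)). It does not give the size of the best reduction when that structure fails. Barankin and Katz (1959) related the least dimension of a sufficient statistic to the rank of a Jacobian, which must be found for each model. To our knowledge, neither a sublinear exact reduction beyond orthogonal strata nor a polynomial lower bound has been given for the present model.

Here we answer both questions up to constant factors when the branching number and one integer attached to the sibling correlation are the same on all resolutions below the roots. For general bounded branching we answer them up to a logarithmic factor. The answer can be a fractional power of $n$, and the power is then larger for several responses than for one. For example, under $3\times3$ subdivision with any small positive correlation between adjacent siblings, it is $n^{0.594\ldots}$ for one response and $n^{2/3}$ for two or more. For almost every sibling correlation on a quad-tree, the order $n$ cannot be improved.

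The proofs use two established ideas. One is the Jacobian criterion just mentioned. The other is the counting of constants in a preconditioned program, due to Motzkin and Belaga (see Bürgisser, Clausen and Shokrollahi (1997, Chap. 5)). The main task is to find the order of the rank. For one response this amounts to estimating the dimension of a family of sums of squares of polynomials. Exact dimensions of such families are tied to Fröberg's conjecture (see Scheiderer (2017)), but a covering argument gives the order that we need.

Section 2 specifies the model and the measures of reduction. Section 3 treats exact reduction, Section 4 treats approximate reduction, and Section 5 gives special cases. The proofs are in Appendices I–III.

## 2. Multiresolution Tree-Structured Model with Correlated Children

### 2.1. Model specification and assumptions

The tree has $d_1$ roots, viewed as the children of one node on resolution $0$. Each node on resolution $j-1$ has $d_j$ children, where $2\le d_j\le\bar d$. Put
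$$N_0=1,\qquad N_j=d_1\cdots d_j,\qquad n=N_J,\qquad a_j=n/N_j .$$
The data form an $n\times m$ matrix $z$, and the covariates form a known $n\times p$ matrix $x$. Matrices are vectorized by rows. In the single-source model of Yue and Zhu (2006, equations (9)–(13)), $Z=\mathrm{vec}(z)$ is normal with mean $\mathrm{vec}(x\beta)$ and variance
$$\Omega=I_n\otimes\Phi+\sum_{j=1}^J I_{N_{j-1}}\otimes H_j\otimes(\mathbf 1_{a_j}\mathbf 1_{a_j}')\otimes\Sigma_j. \tag{1}$$
The measurement error variance $\Phi$ is known and positive definite, so we rescale the responses to make $\Phi=I_m$. The $d_j\times d_j$ correlation matrices $H_j$ may be singular. They are known, except in Corollary 1(iii). The parameter $\theta=(\beta,\Sigma_1,\dots,\Sigma_J)$ ranges over the set $\Theta$ in which $\beta$ is arbitrary and each $\Sigma_j$ is an $m\times m$ positive semi-definite matrix. We normalize the log-likelihood as
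$$\Lambda(\theta;z)=\log\mathcal L(\theta;z)-\log\mathcal L(0;z).$$

The relevant feature of $H_j$ is
$$K_j=\mathrm{span}\{\mathbf 1,H_j\mathbf 1,H_j^2\mathbf 1,\dots\},\qquad r_j=\dim K_j .$$
Thus $r_j$ counts the eigenspaces of $H_j$ that are not orthogonal to $\mathbf 1$. In graph theory it is called the number of main eigenvalues (Rowlinson (2007)). In particular, $r_j=1$ exactly when $H_j$ has constant row sums.

### 2.2. Measures of reduction

We call a statistic $T$ *sufficient* if $T(z)=T(z^*)$ implies $\Lambda(\cdot\,;z)=\Lambda(\cdot\,;z^*)$. Let $\mathcal D$ be the least $k$ for which there is a continuous sufficient statistic with values in $\mathbb R^k$.

A *program* is a finite sequence of steps. Each step applies one of $+,-,\times,\div,\log,\exp,\sqrt{\ }$ to coordinates of $\theta$, results of earlier steps, or real constants. The program is defined at $\theta$ if all divisors are nonzero and all arguments of logarithms and square roots are positive. Let $\mathcal C(z)$ be the least length of a program that outputs $\Lambda(\theta;z)$ for every $\theta$ in some nonempty open set contained in $\Theta$.

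The program and its constants may depend on $z$ in any way, so preprocessing is free. A lower bound on $\mathcal C(z)$ also applies to algorithms that branch on comparisons. Such an algorithm follows some fixed path on a set of positive measure, and analytic functions that agree on such a set agree on an open set.

## 3. Exact Reduction of the Likelihood Function

### 3.1. General trees

Let $q_i=2r_i-1$ if $m=1$, and $q_i=r_i^2$ if $m\ge2$. With empty products equal to one, define
$$R_j=\prod_{i>j}r_i,\qquad P_j=\prod_{i>j}q_i,\qquad \Delta_j=\min\{P_j,\ N_jR_j\},\qquad j=1,\dots,J. \tag{2}$$

**Theorem 1.** *Under (1), there are constants $c,C>0$, depending only on $m$, $p$ and $\bar d$, such that $\mathcal D$ and, for Lebesgue-almost every $z$, $\mathcal C(z)$ both lie between*
$$c\max\Big\{J,\ \max_j\Delta_j\Big\}\qquad\text{and}\qquad C\min\Big\{n,\ \sum_j\Delta_j\Big\}.$$
*The upper bounds are achieved for every $z$ by a statistic made of linear and quadratic forms, together with one program that reads this statistic and is valid on all of $\Theta$.*

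The upper bounds are proved in Appendix I and the lower bounds in Appendix II. They differ by a factor $O(\log n)$ at most.

The two terms in $\Delta_j$ correspond to two ways of summarizing resolution $j$. One may keep $O(R_j)$ linear functions of the data under each of its $N_j$ nodes, or pool the nodes into $O(P_j)$ sums of products. Theorem 1 shows that no other method does substantially better.

### 3.2. Sharp orders

We write $\asymp$ for equality up to positive constant factors as $J\to\infty$. For $r\ge2$, define
$$\alpha_1=\frac{\log(2r-1)}{\log\{d(2r-1)/r\}},\qquad \alpha_2=\frac{2\log r}{\log(dr)},$$
and let $\alpha=\alpha_1$ if $m=1$ and $\alpha=\alpha_2$ if $m\ge2$.

**Theorem 2.** *Fix $m,p,d_1,d$ and $r$, and suppose that $d_j=d$ and $r_j=r$ for all $j\ge2$. Then, for almost every $z$,*
$$\mathcal D\asymp\mathcal C(z)\asymp\begin{cases}\log n&\text{if } r=1,\\ n^{\alpha}&\text{if } r\ge2.\end{cases}$$

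The proof is in Appendix II. There are three regimes.

- If $r=1$, a reduction to $O(J)$ statistics exists, as in Section 4.3 of Yue and Zhu (2006). It exists in no other case of the theorem.
- If $1<r<d$, then $0<\alpha_1<\alpha_2<1$. Repeated use of the Kalman filter can be beaten by a power of $n$, and a second response changes the best power.
- If $r=d$, then $\alpha=1$, and the filter has the optimal order even against free preprocessing.

The preprocessing need not be expensive. When $r^2\le d$, our statistic can be computed in $O(n\log n)$ operations (Appendix I).

## 4. Approximate Reduction of the Likelihood Function

We next show that the polynomial growth of the summary is not an artifact of exact real arithmetic. Let
$$\Theta_0=\{\theta:\ \beta=0,\ 0\preceq\Sigma_j\preceq I_m\text{ for all }j\}.$$
Suppose that $z=y+\epsilon$, where $\epsilon$ has independent standard normal entries and $y$ is any random matrix independent of $\epsilon$. This includes model (1) at every parameter value.

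Let $\mathcal B(\delta)$ be the least $b$ for which there is a list of $2^b$ functions on $\Theta_0$ such that, with probability at least $1/2$, $\Lambda(\cdot\,;z)$ is uniformly within $\delta$ of one of them. Thus $\mathcal B(\delta)$ is the number of bits needed to store the log-likelihood to accuracy $\delta$. No continuity is required of the encoding.

**Theorem 3.** *In the setting of Theorem 2, let $H_j=H$ for all $j\ge2$, with $H$ fixed. There are constants $c,\gamma,\kappa_0>0$, not depending on the law of $y$, such that the following hold for all sufficiently large $n$.*

(i) *If $r\ge2$ and $\kappa\ge\kappa_0$, then $\mathcal B(n^{-\kappa})\ge c\,n^\alpha\log n$.*

(ii) *If $r\ge2$ and $\eta\in(0,1/2]$ is fixed, then $\mathcal B(n^{1/2-\eta})\ge n^{\gamma\eta}$.*

(iii) *If $\kappa>0$ is fixed and $E\|Z\|^2\le n^\kappa$, then $\mathcal B(n^{-\kappa})$ is $O(n^\alpha\log n)$ for $r\ge2$ and $O(\log^2n)$ for $r=1$.*

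The proof is in Appendix III. Parts (i) and (iii) match, so the exponent of Theorem 2 is already sharp when numbers are stored with $O(\log n)$ bits. Taking $\eta=1/2$ in (ii) shows that polynomial growth persists at accuracy $\pm1$. We do not determine the best exponent at that accuracy. These bounds concern the likelihood function itself, and they do not rule out asymptotically efficient point estimates based on fewer statistics.

## 5. Special Cases

### 5.1. Spatial subdivisions

Independent children have $r_j=1$. The mass-balance condition of Yue and Zhu (2006, Section 2.4) amounts to $H_j\mathbf 1=0$. Hence it gives $r_j=1$ whether or not $H_j$ is compound symmetric.

For a $2\times2$ block, any stationary correlation is invariant under a half-turn, so $r\le2$. The row sums are equal exactly when the two diagonal directions have the same correlation. Isotropy therefore gives $r=1$, and any difference between the diagonals gives $r=2$.

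For the remaining examples take $H=I+\psi A$ with $0<\psi\le1/6$. Then $r$ is the dimension of the span of $\mathbf 1,A\mathbf 1,A^2\mathbf 1,\dots$.

- Let $A$ be the adjacency matrix of a $3\times3$ block. Symmetry gives $r\le3$. On the corner, edge and center cells, $\mathbf 1$, $A\mathbf 1$ and $A^2\mathbf 1$ take the values $(1,1,1)$, $(2,3,4)$ and $(6,8,12)$. These are independent, so $r=3$.
- For a hexagon and its six neighbors, there are two symmetry classes, with degrees $3$ and $6$. Hence $r=2$.
- For a path on four cells with edge weights $1,1,2$, the first four vectors are $(1,1,1,1)$, $(1,2,3,2)$, $(2,4,6,6)$ and $(4,8,16,12)$, so $r=4$. Since $\det[\mathbf 1,H\mathbf 1,H^2\mathbf 1,H^3\mathbf 1]$ is a polynomial in $H$, almost every $4\times4$ correlation matrix has $r=4$.

Table 1. Common order of $\mathcal D$ and of $\mathcal C(z)$ for almost every $z$. Decimal exponents are rounded.

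| Children and correlation | $d$ | $r$ | $m=1$ | $m\ge2$ |
|---|---|---|---|---|
| Independent or mass-balanced | any | 1 | $\log n$ | $\log n$ |
| $2\times2$, isotropic | 4 | 1 | $\log n$ | $\log n$ |
| Seven hexagons, nearest-neighbor | 7 | 2 | $n^{0.467}$ | $n^{0.525}$ |
| $3\times3$, nearest-neighbor | 9 | 3 | $n^{0.594}$ | $n^{2/3}$ |
| $2\times2$, stationary with unequal diagonals | 4 | 2 | $n^{0.613}$ | $n^{2/3}$ |
| $2\times2$, almost every $H$ | 4 | 4 | $n$ | $n$ |

### 5.2. Other parameterizations and the restricted likelihood

**Corollary 1.** *Consider the setting of Theorem 2 with $r\ge2$.*

(i) *If $\Phi$ is a multiple of $I_m$ and every $\Sigma_j$ is restricted to be compound symmetric, both orders are $n^{\alpha_1}$ for every $m$.*

(ii) *If $x=\mathbf 1_n$, Theorem 2 also holds for the restricted likelihood.*

(iii) *Let $m\ge2$ and let the $H_j$ depend on unknown parameters. Suppose that, for each $j\ge2$, all values of $H_j$ leave invariant one $r$-dimensional subspace containing $\mathbf 1$. Suppose also that some parameter value gives $r_j=r$ for all $j\ge2$. Then $\mathcal D\asymp n^{\alpha_2}$.*

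The proof is in Appendix II. Part (iii) shows, for example, that $n^{2/3}$ remains the order for several responses on a $3\times3$ tree with an unknown isotropic correlation.

## Appendix I. Upper Bounds

For a node $v$, let $z_v$ and $x_v$ consist of the rows belonging to the finest cells under $v$, and put $\tilde Z_v=\mathrm{vec}(z_v-x_v\beta)$. Starting from $G_J=W_J=I_m$, define for $j=J,\dots,1$
$$\begin{aligned}
M_j&=(H_j\otimes\Sigma_j)(I+H_j\otimes G_j\Sigma_j)^{-1}, & B_j&=(I+H_j\otimes\Sigma_jG_j)^{-1}(\mathbf 1_{d_j}\otimes I_m),\\
W_{j-1}&=(I_{d_j}\otimes W_j)B_j, & G_{j-1}&=(\mathbf 1_{d_j}'\otimes G_j)B_j .
\end{aligned}\tag{3}$$
Lemma 1 is the usual upward recursion on a tree, written so that no $H_j$ or $\Sigma_j$ is inverted.

**Lemma 1.** *For $v$ on resolution $j-1$, let $\xi_v=(I_{d_j}\otimes W_j')\tilde Z_v$. Put $Q_j=\sum_v\xi_v'M_j\xi_v$, summing over that resolution. Then*
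$$2\Lambda(\theta;z)=-\sum_{j=1}^JN_{j-1}\log|I+H_j\otimes G_j\Sigma_j|+2\,\mathrm{tr}(\beta'x'z)-\mathrm{tr}(\beta'x'x\beta)+\sum_{j=1}^JQ_j. \tag{4}$$
*Each determinant is at least one. Moreover, $0\preceq M_j\preceq H_j\otimes\Sigma_j$, $\|W_j\|^2\le a_j$ and $0\prec G_j\preceq a_jI_m$.*

**Proof.** Let $E_j=\mathbf 1_{a_j}\otimes I_m$, $\Omega_J=I_m$, and
$$\Omega_{j-1}=I_{d_j}\otimes\Omega_j+(I_{d_j}\otimes E_j)(H_j\otimes\Sigma_j)(I_{d_j}\otimes E_j)'.$$
Then $\Omega_0=\Omega$ and $\Omega_j\succeq I$. Assume inductively that $W_j=\Omega_j^{-1}E_j$ and $G_j=E_j'W_j$, which gives the stated bounds on $W_j$ and $G_j$.

With $S=(H_j\otimes\Sigma_j)^{1/2}$, we have
$$|I+H_j\otimes G_j\Sigma_j|=|I+S(I\otimes G_j)S|\ge1,\qquad M_j=S\{I+S(I\otimes G_j)S\}^{-1}S.$$
This gives the bounds on $M_j$. The Woodbury and determinant identities give
$$\Omega_{j-1}^{-1}=I\otimes\Omega_j^{-1}-(I\otimes W_j)M_j(I\otimes W_j)',\qquad |\Omega_{j-1}|=|\Omega_j|^{d_j}\,|I+H_j\otimes G_j\Sigma_j|. \tag{5}$$
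Multiply the first identity by $E_{j-1}=(I\otimes E_j)(\mathbf 1_{d_j}\otimes I_m)$, and use
$$I-M_j(I\otimes G_j)=(I+H_j\otimes\Sigma_jG_j)^{-1}.$$
This yields $\Omega_{j-1}^{-1}E_{j-1}=W_{j-1}$ and then $E_{j-1}'W_{j-1}=G_{j-1}$, completing the induction. Iterating (5) gives (4). ∎

For $t\ge0$, let $b_i(t)=(I+tH_i)^{-1}\mathbf 1$. When $m=1$, (3) becomes
$$B_i=b_i(\Sigma_iG_i),\qquad W_j=B_{j+1}\otimes\cdots\otimes B_J. \tag{6}$$

**Lemma 2.**

(i) *The columns of $B_i$ lie in $K_i\otimes\mathbb R^m$.*

(ii) *The vectors $b_i(t)$ at any $r_i$ distinct values $t\ge0$ form a basis of $K_i$.*

(iii) *The matrices $b_i(t)b_i(t)'$, $t\ge0$, span a space of dimension at most $2r_i-1$.*

**Proof.** The space $K_i\otimes\mathbb R^m$ is invariant under $I+H_i\otimes\Sigma_iG_i$, and hence under its inverse. This proves (i).

Write $\mathbf 1=\sum_{l=1}^{r_i}\mu_l$, where the $\mu_l$ are nonzero eigenvectors of $H_i$ with distinct eigenvalues $h_l\ge0$. They form a basis of $K_i$, and
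$$b_i(t)=\sum_l\frac{\mu_l}{1+th_l}.$$
Over the common denominator $\prod_l(1+th_l)$, every linear functional of $b_i(t)$ has a numerator of degree at most $r_i-1$. If it vanishes at $r_i$ points, it vanishes identically. The functions $1/(1+th_l)$ are linearly independent, so the functional is then zero on $K_i$. This proves (ii).

Over the squared denominator, $b_i(t)b_i(t)'$ is a matrix polynomial of degree at most $2r_i-2$. This proves (iii). ∎

**Proof of the upper bounds in Theorem 1.** The matrices $M_j,B_j,G_j$ have bounded size. They and the determinants in (4) can be computed in $O(J)$ steps by Cramer's rule, at every $\theta\in\Theta$. We include $x'z$ in the statistic. It remains to compute the $Q_j$.

If we keep all of $z$, the identity $W_{j-1}'\tilde Z_v=B_j'\xi_v$ gives all the $\xi_v$ at bounded cost per node. There are at most $2n$ nodes, which proves the bound $O(n)$.

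For the other bound, let the columns of $O_i$ be an orthonormal basis of $K_i$. Put $O^{(j)}=O_{j+1}\otimes\cdots\otimes O_J$ and $\tilde B_i=(O_i'\otimes I_m)B_i$. By Lemma 2(i),
$$W_j=(O^{(j)}\otimes I_m)\tilde W_j,\qquad \tilde W_J=I_m,\qquad \tilde W_{j-1}=(I_{r_j}\otimes\tilde W_j)\tilde B_j.$$
Computing $\tilde W_J,\dots,\tilde W_1$ takes $O(\sum_jR_j)$ steps, and $R_j\le\Delta_j$. For $u$ on resolution $j$, let $Y_u=O^{(j)\prime}[z_u,x_u]$, an $R_j\times(m+p)$ matrix. Then
$$W_j'\tilde Z_u=\tilde W_j'\,\mathrm{vec}\Big(Y_u\begin{bmatrix}I_m\\-\beta\end{bmatrix}\Big). \tag{7}$$

If $N_jR_j<P_j$, store all the $Y_u$. This takes $O(N_jR_j)$ numbers, and (7) gives $Q_j$ in $O(N_jR_j)$ steps.

Suppose instead that $P_j\le N_jR_j$. Let $Y_{va,h}$ be column $h$ of the matrix attached to child $a$ of $v$. Form the $R_j\times R_j$ matrices
$$S_{abhl}=\sum_vY_{va,h}Y_{vb,l}',\qquad a,b\le d_j,\quad h,l\le m+p,$$
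summing over resolution $j-1$. By (7), $Q_j$ is a linear combination of boundedly many terms $w'S_{abhl}w^*$. Here $w$ and $w^*$ are subvectors of columns of $\tilde W_j$, and the coefficients are products of entries of $M_j$ and $[I_m,-\beta']$. Storing these matrices gives size and cost $O(R_j^2)$, which is $O(P_j)$ when $m\ge2$.

When $m=1$, (6) gives $w=w^*=\bigotimes_{i>j}\tilde B_i$. In the trace inner product,
$$w'S_{abhl}w=\Big\langle S_{abhl},\ \bigotimes_{i>j}\tilde B_i\tilde B_i'\Big\rangle.$$
By Lemma 2(iii), $\tilde B_i\tilde B_i'$ lies in a fixed space of dimension at most $2r_i-1$. Choose an orthonormal basis of each such space. Store only the inner products of $S_{abhl}$ with the tensor products of these basis elements, of which there are at most $P_j$.

The coordinates of $\bigotimes_{i>j}\tilde B_i\tilde B_i'$ follow from those at resolution $j+1$ in $O(P_j)$ steps. The latter are available, because $P_j/R_j$ is nonincreasing and $N_j$ is increasing in $j$, so that $P_i\le N_iR_i$ for all $i>j$. Thus resolution $j$ contributes $O(\Delta_j)$ to both size and cost in every case. ∎

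For the cost of preprocessing in Theorem 2, put $k=J-j$. The $Y_u$ on resolution $j$ are obtained from those on resolution $j+1$ in $O(N_jR_j)$ operations. Forming the $S_{abhl}$ takes $O(N_jR_j^2)=O\{n(r^2/d)^k\}$ operations. Projecting them, one tensor factor at a time, takes $O(kr^{2k})$. If $r^2\le d$, the total is $O(n\log n)$.

## Appendix II. Lower Bounds for Exact Reduction

Lemma 3 extracts a family of quadratic forms from the likelihood. Lemma 4 shows that many of them can be varied independently. Lemma 5 converts this into bounds on $\mathcal D$ and $\mathcal C(z)$.

Fix a resolution $j$ and put $\bar H_j=H_j(I+H_j)^{-1}$. Since $H_j$ has unit diagonal, the largest eigenvalue $h$ of $\bar H_j$ is at least $1/2$. Let $\omega$ be a corresponding unit eigenvector.

For $i>j$, let $\mathcal T_i$ consist of the first $2r_i-1$ terms of $1/2,1/3,1/4,\dots$ if $m=1$, and of the first $r_i$ terms if $m\ge2$. Put
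$$\mathcal T=\prod_{i>j}\mathcal T_i,\qquad w(t)=\bigotimes_{i>j}b_i(t_i)\quad(t\in\mathcal T).$$
Let $\mathcal I=\{(t,t):t\in\mathcal T\}$ if $m=1$, and $\mathcal I=\mathcal T\times\mathcal T$ if $m\ge2$. In both cases $|\mathcal I|=P_j$.

We call $z_v$, for $v$ on resolution $j-1$, a *block*. Write $z_v^{(1)}$ and $z_v^{(2)}$ for its first two columns, with $z_v^{(2)}=z_v^{(1)}$ if $m=1$. For $\iota=(t,t^*)\in\mathcal I$, define
$$\varphi_\iota(z_v)=z_v^{(1)\prime}\{\bar H_j\otimes w(t)w(t^*)'\}z_v^{(2)},\qquad F_\iota(z)=\sum_v\varphi_\iota(z_v).$$

**Lemma 3.** *For each $\iota\in\mathcal I$ there are $\theta,\theta^*\in\Theta_0$ and $0<\lambda\le2a_j$ such that $F_\iota(z)-\lambda\{\Lambda(\theta;z)-\Lambda(\theta^*;z)\}$ does not depend on $z$.*

**Proof.** Both parameter values will have $\beta=0$, $\Sigma_i=0$ for $i<j$, and the same $\Sigma_i$ for $i>j$. By (4), only $Q_j$ then contributes a data-dependent term to the difference.

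Let $m=1$. Choose $\Sigma_i=t_i/G_i$ successively for $i=J,\dots,j+1$, and call these values $\sigma_i(t)$. By (6), $W_j=w(t)$. Since $\|H_i\|\le d_i$ and $t_i\le1/2$,
$$G_{i-1}/G_i=\mathbf 1'b_i(t_i)\ge\frac{d_i}{1+d_i/2}\ge1.$$
Hence $\sigma_i(t)\le1/2$, and $g(t)=G_j$ lies in $[1,a_j]$. Take $\Sigma_j=1/g(t)$ in $\theta$ and $\Sigma_j=0$ in $\theta^*$. The two values of $M_j$ are $\bar H_j/g(t)$ and $0$, so $\lambda=2g(t)$ works.

Let $m\ge2$. Take $\Sigma_i=\mathrm{diag}\{\sigma_i(t),\sigma_i(t^*),0,\dots,0\}$ for $i>j$. The responses then decouple in $\Omega_j$. Thus $G_j$ is diagonal with leading entries $g=g(t)$ and $g^*=g(t^*)$. For $u$ on resolution $j$, the first two entries of $W_j'\tilde Z_u$ are $w(t)'z_u^{(1)}$ and $w(t^*)'z_u^{(2)}$. Put
$$c_\pm=\big((2g)^{-1/2},\ \pm(2g^*)^{-1/2},\ 0,\dots,0\big)',$$
so that $\|c_\pm\|\le1$ and $c_\pm'G_jc_\pm=1$. Take $\Sigma_j=c_+c_+'$ in $\theta$ and $\Sigma_j=c_-c_-'$ in $\theta^*$. Since
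$$(\bar H_j\otimes c_\pm c_\pm')(I+H_j\otimes G_jc_\pm c_\pm')=H_j\otimes c_\pm c_\pm',$$
we have $M_j=\bar H_j\otimes c_\pm c_\pm'$. The two values of $Q_j$ differ by $2F_\iota/\sqrt{gg^*}$, so $\lambda=\sqrt{gg^*}$ works. ∎

**Lemma 4.** *Let $1\le s\le P_j$. There is a set $\mathcal I_s\subseteq\mathcal I$ of size $D\ge\frac12\min\{P_j,sR_j\}$ with the following property. For the quadratic map on $s$ blocks*
$$\Psi(z_1,\dots,z_s)=\Big(\sum_{v=1}^s\varphi_\iota(z_v)\Big)_{\iota\in\mathcal I_s},$$
*there are a point $f$ and directions $\zeta_\iota$, $\iota\in\mathcal I_s$, such that the derivative of $\Psi$ at $f$ maps $\zeta_\iota$ to the $\iota$th unit vector.*

*If $H_i=H$ for all $i>j$, the Euclidean norms of $f$ and the $\zeta_\iota$ are at most $C^{J-j+1}$, where $C$ depends only on $H$.*

**Proof.** *Case $m=1$.* Identify $\mathcal I$ with $\mathcal T$. A *box* is a set $\prod_{i>j}\mathcal A_i$ with $\mathcal A_i\subseteq\mathcal T_i$ and $|\mathcal A_i|=r_i$. A uniformly random box contains a given point with probability $R_j/P_j$. The expected size of the union of $s$ independent boxes is therefore
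$$P_j\{1-(1-R_j/P_j)^s\}\ge P_j(1-e^{-sR_j/P_j})\ge\tfrac12\min\{P_j,sR_j\}.$$
Fix boxes $\mathcal A_v=\prod_i\mathcal A_{vi}$, $v=1,\dots,s$, whose union $\mathcal I_s$ is at least this large.

The set $\mathcal T_i\setminus\mathcal A_{vi}$ has $r_i-1$ points. Choose a unit vector $f_{vi}\in K_i$ orthogonal to $b_i(\tau)$ at those points. By Lemma 2(ii), $f_{vi}'b_i(\tau)\ne0$ for every $\tau\in\mathcal A_{vi}$. Thus $f_v=\bigotimes_if_{vi}$ satisfies
$$f_v'w(t)\neq0\quad\text{if and only if}\quad t\in\mathcal A_v\qquad(t\in\mathcal T).$$
Let $f$ have blocks $\omega\otimes f_v$.

For each $t\in\mathcal I_s$, choose $v=v(t)$ with $t\in\mathcal A_v$. By Lemma 2(ii), a tensor product of dual basis vectors gives a vector $\chi_t$ with $\chi_t'w(t)=1$ and $\chi_t'w(\tilde t)=0$ for all other $\tilde t\in\mathcal A_v$. Perturb block $v$ of $f$ in the direction $\omega\otimes\chi_t$. The derivative of coordinate $\tilde t$ of $\Psi$ is
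$$2h\,\{f_v'w(\tilde t)\}\{\chi_t'w(\tilde t)\}.$$
The first factor in braces vanishes outside $\mathcal A_v$. The second vanishes inside $\mathcal A_v$, except at $t$. Dividing this direction by $2hf_v'w(t)$ gives $\zeta_t$.

*Case $m\ge2$.* The $R_j$ vectors $w(t)$ form a basis of $\bigotimes_{i>j}K_i$. Let $\{\chi_t\}$ be its dual basis. Put $s_0=\min\{s,R_j\}$, choose distinct $t^1,\dots,t^{s_0}\in\mathcal T$, and let $\mathcal I_s=\{t^1,\dots,t^{s_0}\}\times\mathcal T$. Then $D=\min\{P_j,sR_j\}$.

For $v\le s_0$, let the first column of block $v$ of $f$ be $\omega\otimes\chi_{t^v}$, and let all other entries of $f$ be zero. For $\iota=(t^v,t^*)$, let $\zeta_\iota$ equal $h^{-1}\omega\otimes\chi_{t^*}$ in the second column of block $v$, and zero elsewhere. The derivative of coordinate $(\tilde t,\tilde t^*)$ is $\{\chi_{t^v}'w(\tilde t)\}\{\chi_{t^*}'w(\tilde t^*)\}$, as required.

*Norms.* If $H_i=H$ for all $i>j$, the tensor factors of $f_v$ and $\chi_t$ come from a finite list determined by $H$. So do the nonzero numbers $f_{vi}'b_i(\tau)$. There are $J-j$ factors, $h\ge1/2$, and $s\le P_j\le d^{2(J-j)}$. The bounds follow. ∎

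Call a tuple $(\theta_1,\dots,\theta_k)\in\Theta^k$ *regular* if the polynomial map $z\mapsto(\Lambda(\theta_l;z))_{l\le k}$ has Jacobian of rank $k$ at some point. Let $\rho$ be the greatest length of a regular tuple.

**Lemma 5.** *We have $\mathcal D\ge\rho$, and $\mathcal C(z)\ge\rho/2$ for almost every $z$.*

**Proof.** By the inverse function theorem, the map of a regular $\rho$-tuple is injective on some $\rho$-dimensional open disc of data sets. A sufficient statistic is also injective on that disc. If it is continuous, invariance of domain shows that it has at least $\rho$ coordinates.

For fixed $z$, each Jacobian minor is an analytic function of $(\theta_1,\dots,\theta_\rho)$ on the convex open set where all $\Omega(\theta_l)$ are positive definite. Some minor, at some $z$, is not identically zero. Hence every nonempty open set in $\Theta$ contains the members of a regular $\rho$-tuple with rational coordinates.

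Let $2\nu<\rho$. A program with $\nu$ steps uses at most $2\nu$ constants. Apart from the values of these constants, there are finitely many such programs. Fix one of them and a rational regular $\rho$-tuple.

The vector of outputs at this tuple is a smooth function of the constants, on the open set where the program is defined. Its image in $\mathbb R^\rho$ has measure zero. The map $z\mapsto(\Lambda(\theta_l;z))_l$ is a submersion outside a proper algebraic set, so the preimage of that image also has measure zero. Every $z$ with $\mathcal C(z)<\rho/2$ belongs to one of countably many such preimages. ∎

**Proof of the lower bounds in Theorem 1.** Apply Lemma 4 with $s=\min\{N_{j-1},P_j\}$, holding any remaining blocks fixed. At some point, at least
$$\tfrac12\min\{P_j,N_{j-1}R_j\}\ge\Delta_j/(2\bar d)$$
of the $F_\iota$ have linearly independent gradients. By Lemma 3, these gradients lie in the span of the gradients of the functions $\Lambda(\theta;\cdot)$. Thus $\rho\ge\Delta_j/(2\bar d)$ for every $j$.

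Next let $\theta^j$ have $\Sigma_j=\mathrm{diag}(1/a_j,0,\dots,0)$ and all other components zero. By (4), $2\Lambda(\theta^j;z)$ equals a constant plus $z^{(1)\prime}A_jz^{(1)}$, where
$$A_j=a_j^{-1}I_{N_{j-1}}\otimes\bar H_j\otimes\mathbf 1_{a_j}\mathbf 1_{a_j}'.$$
Choose a nonzero vector $\mu_j$ in the range of $A_j$. For $j\ge3$, this range has dimension at least $N_{j-1}>N_{j-2}$, so we may require $\mu_j$ to sum to zero under every node on resolution $j-2$. Then $A_i\mu_j=0$ for $i\le j-2$, while $A_j\mu_j\ne0$.

The matrix $(z^{(1)\prime}A_i\mu_j)$, indexed by odd $i$ and $j$, is therefore triangular. Its diagonal entries are nonzero for almost every $z$. Hence $\rho\ge J/2$, and Lemma 5 completes the proof. ∎

**Proof of Theorem 2.** If $r=1$, every $\Delta_j$ equals one, and Theorem 1 gives the order $J\asymp\log n$.

Let $r\ge2$, and let $q$ be the common value of $q_2,\dots,q_J$. Then
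$$\Delta_{J-k}=\min\{q^k,\ n(r/d)^k\},\qquad 0\le k\le J-1.$$
The two expressions agree at $k_*=\log n/\log(qd/r)$, where both equal $n^\alpha$. Since $q\ge r$, we have $k_*\le J-1+\log_dd_1$. Thus $k_0=\min\{\lfloor k_*\rfloor,J-1\}$ differs from $k_*$ by a bounded amount, and $\Delta_{J-k_0}\asymp n^\alpha$.

If $r<d$, the terms decrease geometrically on both sides of $k_*$, so $\sum_j\Delta_j=O(n^\alpha)$. If $r=d$, then $\alpha=1$ and the upper bound $O(n)$ applies. ∎

**Proof of Corollary 1.** (i) A fixed orthogonal transformation of the responses diagonalizes all compound symmetric matrices. It gives one univariate model with its own variance parameters and $m-1$ further independent models sharing another set. Applying the univariate upper bound to each gives $O(n^{\alpha_1})$. The first model alone gives $\rho\ge cn^{\alpha_1}$, and the proof of Lemma 5 applies unchanged to this linear parameterization.

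(ii) Put $X=\mathbf 1_n\otimes I_m$. The expression (4) is quadratic in $\beta$, so boundedly many evaluations give $X'\Omega^{-1}X$ and $X'\Omega^{-1}Z$. These give the restricted likelihood, which proves the upper bounds.

The normalized restricted log-likelihood differs from $\Lambda$ at $\beta=0$ by a data-free term and by quadratic forms in $X'\Omega^{-1}Z$ and $X'Z$. At the parameter values of Lemma 3, $\Omega=I_{N_{j-1}}\otimes\Omega_{j-1}$. Both vectors then vanish whenever the blocks sum to zero, so the two log-likelihoods have the same gradient at such data.

Take $j=J-\min\{k_0,J-2\}$ and $s=\min\{N_{j-1}-1,P_j\}$ in Lemma 4, and use one further block to make the sum zero. This gives rank at least $cn^\alpha$ for the restricted likelihood. The proof of Lemma 5 applies again.

(iii) Fixing the stated parameter value gives the lower bound. For $m\ge2$, the statistic in Appendix I uses only subspaces $K_j$, $j\ge2$, that contain $\mathbf 1$ and are invariant under $H_j$. With the common subspaces it is sufficient for the larger model. ∎

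## Appendix III. Bounds for Approximate Reduction

We use three published facts.

(a) If $\pi$ is a monic real polynomial of degree $D\ge1$, then $\{\tau\in\mathbb R:|\pi(\tau)|\le\varepsilon^D\}$ has length at most $4\varepsilon$. This is Pólya's inequality (see Aigner and Ziegler (2018), "A theorem of Pólya on polynomials").

(b) A system of $D$ polynomial equations of degree at most two in $D$ unknowns has at most $2^D$ solutions with nonsingular Jacobian. This follows from Bézout's inequality (Bürgisser, Clausen and Shokrollahi (1997, Chap. 8)).

(c) If $L$ independent random vectors in $\mathbb R^D$ have densities bounded by $M$, their sum has a density bounded by $(e/L)^{D/2}M$ (Bobkov and Chistyakov (2014)).

**Lemma 6.** *In the setting of Theorem 3, fix $j$ and $1\le s\le\min\{N_{j-1},P_j\}$. Let $D$ be as in Lemma 4, and put $L=\lfloor N_{j-1}/s\rfloor$. There is $C\ge2$, depending only on $H$, such that with $\Gamma=C^{J-j+1}$,*
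$$\mathcal B(\delta)\ge D\log_2\frac{\sqrt L}{150\,\Gamma^3\delta}-2. \tag{8}$$

**Proof.** Choose $C$ so that $\Gamma$ bounds $2a_j=2d^{J-j}$ and the norms in Lemma 4. Consider a list of $2^b$ functions that succeeds with probability at least $1/2$. It does so conditionally on some value of $y$, which we fix. The entries of $z$ are now independent normal variables with unit variance.

Form $L$ disjoint groups of $s$ blocks. The vector $F=(F_\iota)_{\iota\in\mathcal I_s}$ is the sum of the values of $\Psi$ on these groups and an independent remainder.

Let $V$ be the $D$-dimensional span of the $\zeta_\iota$. For the data $w$ of one group, let $\mathcal J(w)$ be the determinant of the derivative of $\Psi$ at $w$, restricted to $V$ and expressed in an orthonormal basis of $V$. This is a homogeneous polynomial of degree $D$. Lemma 4 and Hadamard's inequality give $|\mathcal J(f)|\ge\Gamma^{-D}$. Thus $\hat f=f/\|f\|$ satisfies $|\mathcal J(\hat f)|\ge\Gamma^{-2D}$.

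Call the group *good* if $|\mathcal J(w)|>(16\Gamma^2)^{-D}$. Along any line parallel to $\hat f$, $\mathcal J$ is a polynomial of degree $D$ with leading coefficient $\mathcal J(\hat f)$. Condition on the component of $w$ orthogonal to $\hat f$, and apply (a) with $\varepsilon=1/16$. The group fails to be good with probability at most $1/(4\sqrt{2\pi})<0.1$.

Now condition instead on the component of $w$ orthogonal to $V$. The change-of-variables formula and (b) give, for every Borel set $U\subseteq\mathbb R^D$,
$$P\{\text{good},\ \Psi(w)\in U\}\le(2\pi)^{-D/2}\,2^D(16\Gamma^2)^D\,\mathrm{vol}(U).$$
Since $2/\sqrt{2\pi}<0.9$, the density of $\Psi(w)$, given that the group is good, is at most $(16\Gamma^2)^D$.

By Markov's inequality, at least $L/2$ groups are good with probability at least $0.8$. Given which groups are good, the groups remain independent. On this event, (c) bounds the conditional density of $F$ by $(2e/L)^{D/2}(16\Gamma^2)^D$, because adding further independent terms cannot increase the supremum of a density.

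Finally, by Lemma 3, success of the list forces $F$ into one of $2^b$ fixed cubes of side $4\Gamma\delta$. Therefore
$$\tfrac12\le0.2+2^b\Big(\frac{64\sqrt{2e}\;\Gamma^3\delta}{\sqrt L}\Big)^D.$$
Since $64\sqrt{2e}<150$, (8) follows. ∎

**Proof of Theorem 3.** (i) Take $j=J-k_0$, with $k_0$ as in the proof of Theorem 2, and $s=\min\{N_{j-1},P_j\}$. Then $D\ge cn^\alpha$, $L\ge1$ and $\Gamma\le C^J\le n^{\log_2C}$. Put $\kappa_0=3\log_2C+2$. For $\delta\le n^{-\kappa_0}$ and $n\ge150$, the logarithm in (8) is at least $\log_2n$.

(ii) Let $k=\lfloor\gamma_1\eta\log n\rfloor$, $j=J-k$ and $s=q^k$, where $\gamma_1>0$ is a small constant. For large $n$ we have $k\le J-2$ and $s\le N_{j-1}=n/d^{k+1}$. Thus $D\ge q^k/2$ and $L\ge n/\{2(dq)^{k+1}\}$. With $\delta=n^{1/2-\eta}$,
$$\frac{\sqrt L}{150\,\Gamma^3\delta}\ge\frac{n^\eta}{C_1^{k+1}},$$
where $C_1>1$ depends only on $H$. If $\gamma_1\log C_1\le1/2$, this ratio is at least $2$ for large $n$. Then (8) gives $\mathcal B(\delta)\ge q^k/2-2$. For large $n$ this exceeds $n^{\gamma\eta}$ with $\gamma=\frac12\gamma_1\log q$.

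(iii) With probability at least $1/2$, $\|Z\|^2\le2n^\kappa$. Use the statistic of Appendix I without covariates, or $z$ itself when $r=d$. On this event its entries are bounded by a fixed power of $n$.

The function $\Lambda(\theta;z)+\frac12\log|\Omega|$ is a polynomial of degree at most two in those entries. Its coefficients are bounded by a fixed power of $n$, uniformly on $\Theta_0$. Indeed, Lemma 1 gives $\|M_j\|\le d_j$ and $\|W_j\|^2\le n$, and all bases used in Appendix I are orthonormal.

Rounding each entry to a sufficiently large multiple of $\log n$ bits therefore changes $\Lambda$ by at most $n^{-\kappa}$ throughout $\Theta_0$. There are $O(n^\alpha)$ entries if $r\ge2$, and $O(\log n)$ entries if $r=1$. ∎

## References

Aigner, M. and Ziegler, G. M. (2018). *Proofs from THE BOOK*. 6th edition. Springer, Berlin.

Barankin, E. W. and Katz, M. (1959). Sufficient statistics of minimal dimension. *Sankhyā* **21**, 217–246.

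Bobkov, S. G. and Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* **199**, 100–106.

Bürgisser, P., Clausen, M. and Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer, Berlin.

Chou, K. C., Willsky, A. S. and Nikoukhah, R. (1994). Multiscale systems, Kalman filters, and Riccati equations. *IEEE Trans. Automat. Control* **39**, 479–492.

Huang, H.-C., Cressie, N. and Gabrosek, J. (2002). Fast, resolution-consistent spatial prediction of global processes from satellite data. *J. Comput. Graph. Statist.* **11**, 63–88.

Jensen, S. T. (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Ann. Statist.* **16**, 302–322.

Katzfuss, M. (2017). A multi-resolution approximation for massive spatial datasets. *J. Amer. Statist. Assoc.* **112**, 201–214.

Luettgen, M. R. and Willsky, A. S. (1995). Likelihood calculation for a class of multiscale stochastic models, with application to texture discrimination. *IEEE Trans. Image Process.* **4**, 194–207.

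Nelder, J. A. (1965). The analysis of randomized experiments with orthogonal block structure. I. *Proc. Roy. Soc. London Ser. A* **283**, 147–162.

Parshakova, T., Hastie, T. and Boyd, S. (2024). Fitting multilevel factor models. arXiv:2409.12067.

Rowlinson, P. (2007). The main eigenvalues of a graph: a survey. *Appl. Anal. Discrete Math.* **1**, 445–471.

Scheiderer, C. (2017). Sum of squares length of real forms. *Math. Z.* **286**, 559–570.

Seely, J. (1971). Quadratic subspaces and completeness. *Ann. Math. Statist.* **42**, 710–721.

Yue, W. and Zhu, J. (2006). On estimation and prediction for multivariate multiresolution tree-structured spatial linear models. *Statist. Sinica* **16**, 981–1020.
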